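# On the Range of Dimensions for Perfect Clustering of Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuesta-Albertos and Dutta showed that $N$ Gaussian curves can be clustered without error from Mahalanobis distances based on $d$ sample principal components. Their theory needs separated eigenvalues and confines $d$ to $o(N^{1/10})$, although their algorithm searches over all dimensions up to $N$. We ask where the method starts to work and where it stops. For two populations whose covariances differ by a scale factor and a finite-rank term, we prove that it works for all $d$ between $C\log N$ and $N-C\log N$. This holds for arbitrary means and for every covariance operator of infinite rank. For general mixtures we reach a fixed fraction of $N$, without assumptions on the gaps between consecutive eigenvalues. For a pure difference in scale and regularly varying eigenvalues, we find both endpoints with exact constants. The upper endpoint depends on the smoothness of the curves: under polynomial decay, the last sample components discriminate better than the true components do.

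## 1 Introduction

Let $\mathbb H=L^2[0,1]$, and let $\mathbf Z_1,\dots,\mathbf Z_N$ be curves drawn from a mixture $\sum_{h=1}^J\pi_h\mathbb P_h$ of Gaussian distributions on $\mathbb H$. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ and $\hat\phi_1,\hat\phi_2,\dots$ be the eigenvalues and eigenfunctions of the sample covariance $\hat\Sigma=N^{-1}\sum_i(\mathbf Z_i-\bar{\mathbf Z})^{\otimes2}$. Cuesta-Albertos and Dutta (2016, 2023) cluster such Gaussian processes (GPs) by means of
$$
\hat D_d(\mathbf u,\mathbf v)=\frac1d\sum_{j=1}^d\frac{\langle\mathbf u-\mathbf v,\hat\phi_j\rangle^2}{\hat\lambda_j},\qquad 1\le d\le N-1 .
$$

Their consistency theorem stops at the first sample eigenvalue gap below a level $\eta_N\gg N^{-1/5}$. This forces $d^2\eta_N/2\le\operatorname{tr}\hat\Sigma$, and so $d=o_P(N^{1/10})$. Their implementation, however, chooses $d$ by cross-validation up to the sample size, and their heatmaps look best for $d$ between 60 and 80 when $N=500$. The method must break down somewhere, because at $d=N-1$ all pairwise distances equal $2N/(N-1)$. *For which $d$ does it separate the clusters?*

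Our central result is Theorem 2.2. It implies that a difference in scale is recovered perfectly as soon as $C\log N$ components are kept and $C\log N$ are discarded, whatever the covariance operator. Theorem 3.1 shows that both requirements are necessary, and gives the constants. For instance, for an equal mixture of two Brownian motions with variance ratio 3, the separating dimensions run from about $13.5\log N$ to about $N-3.0\log N$.

The truncated distance was introduced by Galeano et al. (2015), and Berrendero et al. (2020) studied a regularized version with a fixed regularization parameter. Delaigle et al. (2019) obtained perfect clustering from differences in means. Results with a growing number of components, such as those of Fremdt et al. (2014), usually compare $\hat\phi_j$ with its population counterpart. Jirak and Wahl (2023) carry this comparison to $j\approx\sqrt N$, and show that this range is optimal up to logarithms under polynomial decay. Much larger dimensions have been treated for the reconstruction error (Reiß and Wahl, 2020) and for principal component regression with proportionally many variables (Green and Romanov, 2024). The sharp exact recovery thresholds of Ndaoud (2022) and Abbe et al. (2022) concern mixtures that differ in location. We know of no earlier result on clustering with nearly all the sample components of infinite-dimensional data.

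We never estimate an eigenfunction. We use the invariance of a Gaussian sample under rotations of the *observations*, an idea which underlies the exact tests of Läuter et al. (1998). We combine it with a quantitative form of the classical log-convexity of products of leading eigenvalues. For a projection fixed in advance, the fact that leverages reflect scales in proportional dimension appears in Dobriban and Liu (2019). At the upper endpoint we meet an infinite-dimensional version, with unbounded weights, of the separable covariance model of Paul and Silverstein (2009).

Section 2 describes the transformation in every dimension and applies it to clustering. Section 3 locates the two endpoints. The proofs are in the Appendix.

We use the following notation. The distribution $\mathbb P_h$ has mean $\mu_h$ and a covariance $\Sigma_h$ of infinite rank. The set $\mathcal C_h$ contains the indices of the $N_h$ curves drawn from $\mathbb P_h$. We condition on the labels and assume $N_h/N\to\pi_h>0$, which holds almost surely under random sampling. The letters $c$ and $C$ denote positive constants that may change from line to line.

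## 2 The Estimated Transformation in Arbitrary Dimension

Define
$$
M_d(i)=\hat D_d(\mathbf Z_i,\bar{\mathbf Z}),\qquad 
\hat\ell_{h,d}=\frac1{N_h}\sum_{i\in\mathcal C_h}M_d(i),\qquad r_d=\min(d,\,N-1-d).
$$
The $i$-th row of the matrix $[\hat D_d(\mathbf Z_i,\mathbf Z_j)]$ has average $M_d(i)+1$. We say that the dimension $d$ **separates** the clusters if the $J$ intervals
$$
\Big[\min_{i\in\mathcal C_h}M_d(i),\ \max_{i\in\mathcal C_h}M_d(i)\Big]
$$
are pairwise disjoint.

The first result says that the distance matrix has a block structure for any Gaussian mixture.

**Theorem 2.1.** *There is a constant $C$, depending only on the weights, such that the following holds with probability at least $1-N^{-1}$ for large $N$. For all $d\le N-1$, all $h,k$, and all distinct $i\in\mathcal C_h$, $j\in\mathcal C_k$,*
$$
|M_d(i)-\hat\ell_{h,d}|+|\hat D_d(\mathbf Z_i,\mathbf Z_j)-\hat\ell_{h,d}-\hat\ell_{k,d}|
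\le C\,\frac{\sqrt{r_d\log N}+\log N}{d}. \tag{1}
$$

**Remark 2.1.1.** The error involves $r_d$, so the fluctuations shrink again as $d$ approaches $N-1$. The levels $\hat\ell_{h,d}$ also merge there. What matters is which of the two happens faster.

### 2.1 Application I: Differences in Scale

**Theorem 2.2.** *Let $J=2$, and assume that $\Sigma_2-a\Sigma_1$ has finite rank $q\ge0$ for some $a>1$. There are constants $c,C$, depending only on $a$ and $\pi_1$, such that for large $N$, with probability at least $1-e^{-cN}$,*
$$
\hat\ell_{2,d}-\hat\ell_{1,d}\ge c\,\frac{r_d}{d}\qquad\text{for all $d$ with }r_d\ge C(q+1).
$$

**Remark 2.2.1.** Nothing is assumed about the means or the eigenvalues. The scale scenarios in all four simulation models of Cuesta-Albertos and Dutta (2016) have this form with $q\le1$, once their series are left untruncated. Their Example III has exponentially decaying eigenvalues. This case is outside their uniform consistency theorem, which needs many more than $\log N$ gaps above $\eta_N$.

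### 2.2 Application II: General Mixtures

Let $\Sigma$ be the covariance of the mixture, with positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $\phi_j$. As in Cuesta-Albertos and Dutta (2016), assume in this subsection that the limits
$$
\ell_h=\lim_{d\to\infty}\frac1d\sum_{j\le d}\frac{\langle\Sigma_h\phi_j,\phi_j\rangle}{\lambda_j}
$$
exist. Their constants are $L_S^h=2\ell_h$ and $L_S^{hk}=\ell_h+\ell_k$. We replace their conditions on gaps by the following one, which allows multiple eigenvalues.

*A.1.* $\sum_{l>j}\lambda_l=O(j\lambda_j)$, and $\limsup_j\lambda_{\lceil tj\rceil}/\lambda_j<1$ for every $t>1$.

**Theorem 2.3.** *Under A.1, for every $\eta>0$ there is $\varepsilon>0$ such that*
$$
\mathbb P\Big[\,|\hat\ell_{h,d}-\ell_h|\le\eta\ \text{ for all $h$ and all }1/\varepsilon\le d\le\varepsilon N\Big]\to1 .
$$

Together with (1), this shows that $\hat D_d(\mathbf Z_i,\mathbf Z_j)\to\ell_h+\ell_k$ in probability, uniformly over distinct $i\in\mathcal C_h$ and $j\in\mathcal C_k$, whenever $\log N\ll d\ll N$.

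### 2.3 Consistency of Clustering

The procedure of Cuesta-Albertos and Dutta applies $k$-means to the rows of the matrix $\hat\Gamma_d$ with entries
$$
\hat\gamma_{ij}=\frac1{N-2}\sum_{t\ne i,j}\big[\hat D_d(\mathbf Z_t,\mathbf Z_i)-\hat D_d(\mathbf Z_t,\mathbf Z_j)\big]^2 .
$$
By $k$-means we mean a global minimizer of the criterion with $J$ centers.

**Theorem 2.4.** *In each of the following cases, with probability tending to one, every $d$ in the stated range separates the clusters, and $k$-means on $\hat\Gamma_d$ returns the true partition.*

*(a) The assumptions of Theorem 2.2 hold, and $r_d\ge C(\log N+q)$, where $C$ depends only on $a$ and $\pi_1$.*

*(b) The assumptions of Theorem 2.3 hold, the $\ell_h$ are distinct, and $C\log N\le d\le\varepsilon N$, where $C$ and $\varepsilon$ depend on the mixture.*

**Remark 2.4.1.** The conclusion is simultaneous in $d$. It therefore covers any data-driven choice within the range, including cross-validation.

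**Remark 2.4.2.** The limit of $\hat\gamma_{ij}$ for $\log N\ll d\ll N$ is $(\ell_h-\ell_k)^2$. Expanding the square shows that the limiting matrix has rank at most three. Its rank, which Cuesta-Albertos and Dutta (2016) propose for counting clusters, is thus too small whenever $J\ge4$. The gaps in the sorted values $M_d(i)$ do not have this limitation.

## 3 Choice of $d$: The Two Endpoints

In this section $J=2$, $\mu_1=\mu_2$ and $\Sigma_2=a\Sigma_1$ with $a>1$. We assume regular or rapid variation of the eigenvalues.

*A.2.* For some $\alpha\in(1,\infty]$, $\lambda_{\lceil tj\rceil}/\lambda_j\to t^{-\alpha}$ for every $t>0$, $t\ne1$.

Brownian motion and the Brownian bridge have $\alpha=2$, and exponential decay gives $\alpha=\infty$. Summing over dyadic blocks shows that A.2 implies A.1.

For $\rho>1$, the Chernoff information between $N(0,1)$ and $N(0,\rho)$ is
$$
\mathcal I(\rho)=\Lambda\Big(\frac{\log\rho}{\rho-1}\Big),\qquad\text{where }\Lambda(y)=\tfrac12(y-1-\log y).
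$$
Put
$$
f(w)=\frac{\pi_1}{1-w}+\frac{\pi_2}{1-w/a}.
$$
If $\alpha<\infty$, let $\omega$ be the maximizer of $w/f(w)^{\alpha-1}$ on $(0,1)$. It is unique because $\log f(e^s)$ is strictly convex. If $\alpha=\infty$, let $\omega=0$. Finally, define
$$
a_*=a\Big(\frac{1-\omega/a}{1-\omega}\Big)^2 .
$$

**Theorem 3.1.** *Assume A.2 and fix $\varepsilon\in(0,1)$. With probability tending to one:*

*(a) every $d$ with*
$$
(1+\varepsilon)\frac{\log N}{\mathcal I(a)}\le d\le N-(1+\varepsilon)\frac{\log N}{\mathcal I(a_*)}
$$
*separates the clusters;*

*(b) no $d$ with $d\le(1-\varepsilon)\log N/\mathcal I(a)$ or $d\ge N-(1-\varepsilon)\log N/\mathcal I(a_*)$ separates them.*

**Remark 3.1.1.** Along each true eigenfunction, the scores of the two populations have variance ratio $a$. The proof shows that along the last sample eigenfunctions the order is reversed, and the ratio is $a_*$. This exceeds $a$ for every finite $\alpha$, and tends to infinity as $\alpha\downarrow1$.

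### 3.1 Example with GPs

Take $a=3$ and $\pi_1=\pi_2=1/2$, so that $1/\mathcal I(a)\approx13.48$. Under exponential decay the range is symmetric, from $13.48\log N$ to $N-13.48\log N$.

For Brownian motion, $\omega$ maximizes $w(1-w)(3-w)/(3-2w)$. This gives $\omega\approx0.582$ and $a_*\approx11.16$, and the upper endpoint moves to $N-2.96\log N$.

### 3.2 Scope of the Results

The constants in Theorem 3.1 refer to separation as defined in Section 2. For $k$-means itself we prove only Theorem 2.4. Outside the setting of Theorem 2.2, we do not know whether distinct limits $\ell_h$ imply separation for $\varepsilon N<d\le N-C\log N$. All results assume fully observed curves.

## Appendix: Proofs and Mathematical Details

### A Preliminaries

We use five known results.

**(T1)** (Meckes, 2019, Section 5.3.) Let $O$ be Haar distributed on a product of special orthogonal groups, each acting on at least $p\ge3$ dimensions. If $\Psi$ is $L$-Lipschitz for the Frobenius norm, then $\mathbb P[|\Psi(O)-\mathbb E\Psi(O)|>t]\le2e^{-cpt^2/L^2}$.

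**(T2)** (Davidson and Szarek, 2001.) The singular values of an $n\times p$ standard Gaussian matrix, $p\le n$, lie within $\sqrt p+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.

**(T3)** (Koltchinskii and Lounici, 2017.) Let $\hat A$ be the empirical second moment operator of $n$ independent $N(0,A)$ elements of $\mathbb H$. For $t\ge1$ and $v=(\operatorname{tr}A+t\|A\|)/n$, we have $\|\hat A-A\|\le C(\sqrt{\|A\|v}+v)$ with probability at least $1-e^{-t}$.

**(T4)** (Gordon's inequality, in the form of Thrampoulidis et al., 2015.) Let $G\in\mathbb R^{p\times n}$, $\xi\in\mathbb R^p$ and $\zeta\in\mathbb R^n$ have independent standard Gaussian entries. If $x$ and $y$ range over compact sets and $\psi$ is continuous, then
$$
\mathbb P\Big[\min_x\max_y\{y^TGx+\psi(x,y)\}<t\Big]\le
2\,\mathbb P\Big[\min_x\max_y\{\|x\|\xi^Ty+\|y\|\zeta^Tx+\psi(x,y)\}\le t\Big].
$$

**(T5)** (The Marchenko–Pastur equation of Silverstein and Bai, 1995, evaluated at the origin.) Let $A_n$ be deterministic symmetric $n\times n$ matrices with spectra in a fixed compact subset of $(0,\infty)$ and limiting spectral distribution $\mathcal A$. Let $\nu_j$ be $O(n)$ uniformly bounded positive numbers such that $n^{-1}\sum_j\delta_{\nu_j}\to\mathcal H\neq0$ weakly. For independent $g_j\sim N(0,I_n)$, the quantity $n^{-1}\operatorname{tr}(A_n+n^{-1}\sum_j\nu_jg_jg_j^T)^{-1}$ converges in probability to a constant $m>0$ satisfying
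$$
m=\int\Big(x+\int\frac{\nu\,d\mathcal H(\nu)}{1+\nu m}\Big)^{-1}d\mathcal A(x).
$$

We next express the distances through a Gram matrix. Let $n=N-1$, $V=\{x\in\mathbb R^N:\sum_ix_i=0\}$ and $Tx=\sum_ix_i\mathbf Z_i$. Let $K$ be the symmetric operator on $V$ with $x^TKx=\|Tx\|^2$. Its eigenvalues are $\kappa_j=N\hat\lambda_j$.

These eigenvalues are almost surely positive and distinct. Indeed, the product of the determinant and the discriminant of $K$ is a continuous polynomial in the data. By the zero-one law for Gaussian polynomials (Bogachev, 1998), it suffices to find a point of the support where it does not vanish. For $i\in\mathcal C_h$ take $\mathbf Z_i=\mu_h+s\sqrt i\,v_i$, where the $v_i$ are orthonormal and $v_i$ lies in the range of $\Sigma_h$. As $s\to\infty$, $K/s^2$ tends to the compression of $\operatorname{diag}(1,\dots,N)$ to $V$, whose eigenvalues strictly interlace $1,\dots,N$.

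Let $u_1,\dots,u_n$ be unit eigenvectors of $K$, and let $P_d$ be the projection on the first $d$. The singular value decomposition gives $\langle\mathbf Z_i-\bar{\mathbf Z},\hat\phi_j\rangle=\sqrt{\kappa_j}\,u_j(i)$, with a suitable choice of signs. Hence
$$
M_d(i)=\frac Nd\|P_de_i\|^2,\qquad \hat D_d(\mathbf Z_i,\mathbf Z_j)=\frac Nd\|P_d(e_i-e_j)\|^2. \tag{2}
$$

Let $E_h$ consist of the vectors in $V$ supported on $\mathcal C_h$, and let $\Pi_h$ be the projection on $E_h$. The group $\mathcal G=\prod_hSO(E_h)$ acts on $\mathbb R^N$, fixing the indicators of the clusters. For $O\in\mathcal G$, the Gaussian maps $TO$ and $T$ have the same mean and covariance. Therefore
$$
O^TKO\ \text{ has the same law as }\ K. \tag{3}
$$

For a positive operator $A$ with eigenvalues $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$, write $F_d(A)=\sum_{j\le d}\log\lambda_j(A)$.

### B Proof of Theorem 2.1

Let $R=P_d$ if $d\le n/2$, and $R=P_n-P_d$ otherwise. Then $R$ is a projection of rank $r_d$. Put $t_h=\operatorname{tr}(R\Pi_h)/N_h\le Cr_d/N$. These numbers are unchanged when $R$ is conjugated by an element of $\mathcal G$.

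Let $v$ be $e_i$ or $e_i-e_j$, and let $v'=\sum_h\Pi_hv$. Then $\|v-v'\|\le CN^{-1/2}$. By (3), jointly with the $t_h$, the variable $\|Rv'\|$ has the law of $\|ROv'\|$, where $O$ is Haar distributed on $\mathcal G$ and independent of $R$. Moreover,
$$
\mathbb E\big[\|ROv'\|^2\mid R\big]=\sum_h\|\Pi_hv\|^2\,\frac{\operatorname{tr}(R\Pi_h)}{N_h-1}.
$$
This equals $t_h$ when $v=e_i$, and $t_h+t_k+O(1/N)$ when $v=e_i-e_j$.

The map $O\mapsto\|ROv'\|$ is $\sqrt2$-Lipschitz. By (T1), it lies within $C\sqrt{\log N/N}$ of its root mean square, except with probability $N^{-5}$. Squaring, we get
$$
\big|\|Re_i\|^2-t_h\big|+\big|\|R(e_i-e_j)\|^2-t_h-t_k\big|\le C\,\frac{\sqrt{r_d\log N}+\log N}N .
$$
A union bound makes this simultaneous in $i,j,d$.

Now apply (2). When $d>n/2$, use
$$
\|P_de_i\|^2=1-N^{-1}-\|Re_i\|^2,\qquad\|P_d(e_i-e_j)\|^2=2-\|R(e_i-e_j)\|^2 .
$$
This gives (1) with $Nt_h/d$ or $N(1-t_h)/d$ in place of $\hat\ell_{h,d}$. Averaging over $i\in\mathcal C_h$ shows that this number differs from $\hat\ell_{h,d}$ by an error of the same order. •

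### C Proof of Theorem 2.2

**Lemma C.1.** *Let $W$ be positive definite, let $\Theta$ be symmetric with spectrum in an interval of length $\log a$, and let $K=e^{\Theta/2}We^{\Theta/2}$. If $P$ and $Q$ project on $d$ leading eigenvectors of $K$ and $W$, respectively, then*
$$
\operatorname{tr}(P\Theta)\ge\operatorname{tr}(Q\Theta)+\frac1{2a}\|(I-Q)\Theta Q\|_F^2 .
$$

*Proof.* Write $P=UU^T$ and $Q=U_0U_0^T$, with orthonormal columns. Since $W\succeq QWQ$,
$$
F_d(K)\ge F_d(e^{\Theta/2}QWQe^{\Theta/2})=F_d(W)+\log\det(U_0^Te^\Theta U_0).
$$
Exchanging the roles of $K$ and $W$ and adding, we obtain
$$
\log\det(U_0^Te^\Theta U_0)+\log\det(U^Te^{-\Theta}U)\le0. \tag{4}
$$

For a unit vector $v$, the second derivative of $t\mapsto\log v^Te^{t\Theta}v$ is the variance of an exponential tilt of the spectral measure of $\Theta$ at $v$. For $|t|\le1$ the tilt has density at least $1/a$. Taylor's formula gives
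$$
\log v^Te^{\pm\Theta}v\ge\pm v^T\Theta v+\frac1{2a}\|(I-vv^T)\Theta v\|^2 .
$$
Choose the columns of $U_0$ and $U$ so that both matrices in (4) are diagonal, and sum this inequality over them. For a column $v$ of $U_0$, use $\|(I-vv^T)\Theta v\|\ge\|(I-Q)\Theta v\|$. For a column of $U$, drop the last term. •

*Reduction to proportional covariances.* Put $a_1=1$ and $a_2=a$, and let $\mathcal L$ be the range of $\Sigma_2-a\Sigma_1$. Let $X_h\sim N(0,\Sigma_h/a_h)$. The covariance forms of $X_1$ and $X_2$ agree whenever one argument is in $\mathcal L^\perp$. So the conditional expectation of $X_h$, given its projection on $\mathcal L^\perp$, has a law that does not depend on $h$. The residual is independent of it and lies in $\mathcal L$.

We may therefore write $\mathbf Z_i=Y_i+\sqrt{a_h}\,G_i$ for $i\in\mathcal C_h$. Here the $G_i$ are i.i.d. centered Gaussian, and the $Y_i\in\mu_h+\mathcal L$ are independent of them. Condition on the $Y_i$, and let
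$$
E_h'=\Big\{x\in E_h:\sum_ix_iY_i=0\Big\},\qquad E'=E_1'\oplus E_2' .
$$
Let $\Pi_h'$ be the projection on $E_h'$, let $p_h=\dim E_h'\ge N_h-1-q$, and let $p=p_1+p_2$. Fix $d$ with $r_d\ge C(q+1)$. For $C$ large, this ensures $p_h\ge cN$.

*Symmetrization.* Define
$$
\Theta=s\Big(\frac{\Pi_2'}{p_2}-\frac{\Pi_1'}{p_1}\Big),\qquad s=\frac{p_1p_2}{p}\log a,\qquad W=e^{-\Theta/2}Ke^{-\Theta/2}.
$$
Then $\operatorname{tr}\Theta=0$, $\operatorname{tr}\Theta^2=s\log a$, and the spectrum of $\Theta$ spans an interval of length $\log a$.

On orthonormal bases of $E_1'$ and $E_2'$, the map $Te^{-\Theta/2}$ takes i.i.d. centered Gaussian values, because $e^{s/p_1}=ae^{-s/p_2}$. These values are independent of its values on the orthogonal complement of $E'$. So the law of $W$ is invariant under the whole of $SO(E')$, which mixes the two clusters.

We may thus replace $W$ by $OWO^T$, with $O$ independent and Haar distributed on $SO(E')$, without changing the law of $K$. Condition on $W$, let $Q$ be as in Lemma C.1, and put $Q_O=OQO^T$. The lemma gives
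$$
\operatorname{tr}(P_d\Theta)\ge\Psi(O):=\operatorname{tr}(Q_O\Theta)+\frac1{2a}\big[\operatorname{tr}(Q_O\Theta^2)-\operatorname{tr}(Q_O\Theta Q_O\Theta)\big].
$$

*Mean of $\Psi$.* Let $A$ be the compression of $Q_O$ to $E'$, written in an eigenbasis of $\Theta$, and let $\beta=\operatorname{tr}A/p$. Since $\operatorname{tr}\Theta=0$,
$$
\mathbb E\Psi=\frac{\operatorname{tr}\Theta^2}{2a}\big(\beta-\mathbb EA_{11}^2+\mathbb EA_{12}^2\big).
$$
The fourth moments of the uniform distribution on the sphere, and $0\preceq A\preceq I$, give
$$
\mathbb EA_{11}^2=\frac{(\operatorname{tr}A)^2+2\operatorname{tr}A^2}{p(p+2)}\le\frac{p\beta^2+2\beta}{p+2}.
$$
Hence $\mathbb E\Psi\ge c\,p\,\beta(1-\beta)$. As $E'$ has codimension at most $2q+1$ in $V$, both $p\beta$ and $p(1-\beta)$ are at least $r_d-2q-1$. So $\mathbb E\Psi\ge cr_d$.

*Concentration of $\Psi$.* The matrix $Q_O-Q_{O'}$ has rank at most $2r_d$ and Frobenius norm at most $2\|O-O'\|_F$. Its trace norm is therefore at most $C\sqrt{r_d}\,\|O-O'\|_F$, and $\Psi$ is $C\sqrt{r_d}$-Lipschitz. By (T1), $\Psi\ge cr_d$ except with probability $2e^{-cNr_d}$. Since $s\le CN$, this yields
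$$
\frac{\operatorname{tr}(P_d\Pi_2')}{p_2}-\frac{\operatorname{tr}(P_d\Pi_1')}{p_1}\ge\frac{cr_d}N .
$$

By (2), $d\hat\ell_{h,d}/N$ is the average of $v^TP_dv$ over any orthonormal basis of $\mathbb R^{\mathcal C_h}$. It differs from $\operatorname{tr}(P_d\Pi_h')/p_h$ by at most $(q+1)/N_h$. This error is absorbed when $r_d\ge C(q+1)$. A union bound over $d$ ends the proof. •

### D Proof of Theorem 2.3

From now on constants may depend on the mixture, except in the proof of Theorem 2.4(a). Let $\mu=\sum_h\pi_h\mu_h$, and put
$$
B_h=\pi_h\big[\Sigma_h+(\mu_h-\mu)^{\otimes2}\big],\qquad \hat B_h=\frac1N\sum_{i\in\mathcal C_h}(\mathbf Z_i-\bar{\mathbf Z})^{\otimes2}.
$$
Then $\sum_hB_h=\Sigma$ and $\sum_h\hat B_h=\hat\Sigma$. In particular, $\pi_h\sum_j\langle\mu_h-\mu,\phi_j\rangle^2/\lambda_j\le1$. Throughout, $|s|\le1/2$.

*Comparison of sample and population.* Let $L=(\Sigma+\lambda_{\lceil\varepsilon N\rceil}I)^{-1/2}$. By A.1, $\operatorname{tr}(L\Sigma_hL)\le C\varepsilon N$. Also $\|L\Sigma_hL\|\le C$ and $\|L(\mu_h-\mu)\|\le C$. By Chebyshev's inequality, the average of $L(\mathbf Z_i-\mu_h)$ over $\mathcal C_h$ has squared norm at most $C\varepsilon$ with probability tending to one. Combining these facts with (T3) for $t=\varepsilon N$ and with $N_h/N\to\pi_h$, we get, with probability tending to one,
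$$
\max_h\|L(\hat B_h-B_h)L\|\le C\sqrt\varepsilon .
$$
We work on this event. Since $\Sigma+sB_h\succeq\Sigma/2$, the min-max principle shows that the first $\varepsilon N$ eigenvalues of $\hat\Sigma+s\hat B_h$ and $\Sigma+sB_h$ agree up to factors $1+O(\sqrt\varepsilon)$. So, for small $\varepsilon$,
$$
|F_d(\hat\Sigma+s\hat B_h)-F_d(\Sigma+sB_h)|\le C\sqrt\varepsilon\,d\qquad(d\le\varepsilon N). \tag{5}
$$

*A lower bound for the sample.* The $d\times d$ matrix $H$ with entries $\langle\hat B_h\hat\phi_j,\hat\phi_l\rangle/(\hat\lambda_j\hat\lambda_l)^{1/2}$ satisfies $0\preceq H\preceq I$ and $\operatorname{tr}H=dN_h\hat\ell_{h,d}/N$. Compressing to the span of $\hat\phi_1,\dots,\hat\phi_d$ gives
$$
F_d(\hat\Sigma+s\hat B_h)-F_d(\hat\Sigma)\ge\log\det(I+sH)\ge d\Big(s\frac{N_h}N\hat\ell_{h,d}-s^2\Big). \tag{6}
$$

*An upper bound for the population.* Fix $\delta\in(0,1)$, let $m=\lceil(1+\delta)d\rceil$, and let $Q$ project on $\phi_1,\dots,\phi_m$. Since $0\preceq B_h\preceq\Sigma$,
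$$
|2s\langle B_hx,y\rangle|\le|s|^{3/2}\langle\Sigma x,x\rangle+|s|^{1/2}\langle\Sigma y,y\rangle .
$$
Hence $\Sigma+sB_h\preceq A'\oplus A''$, where
$$
A'=Q\big[(1+|s|^{3/2})\Sigma+sB_h\big]Q,\qquad A''=(1+2|s|^{1/2})(I-Q)\Sigma .
$$
We have $\lambda_j(A')\ge(1-|s|)\lambda_j$ for $j\le m$. By A.1, $\|A''\|<(1-|s|)\lambda_d$ if $|s|$ is small in terms of $\delta$ and $d$ is large. The $d$ largest eigenvalues of $A'\oplus A''$ then belong to $A'$, so
$$
F_d(\Sigma+sB_h)\le F_m(A')-\sum_{d<j\le m}\log\big((1-|s|)\lambda_j\big).
$$
Using $\log\det(I+X)\le\operatorname{tr}X$ to bound $F_m(A')$, we obtain, for large $d$,
$$
\begin{aligned}
F_d(\Sigma+sB_h)-F_d(\Sigma)&\le s\sum_{j\le m}\frac{\langle B_h\phi_j,\phi_j\rangle}{\lambda_j}+m|s|^{3/2}+2|s|(m-d)\\
&\le d\big(s\pi_h\ell_h+C\delta|s|+C|s|^{3/2}\big).
\end{aligned}\tag{7}
$$

Combine (5)–(7) for both signs of $s$. This gives
$$
\Big|\frac{N_h}N\hat\ell_{h,d}-\pi_h\ell_h\Big|\le C\big(\delta+|s|^{1/2}+\sqrt\varepsilon/|s|\big).
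$$
Choose $\delta$, then $|s|$, then $\varepsilon$ small. The condition $d\ge1/\varepsilon$ makes $d$ as large as required. •

### E Proof of Theorem 2.4

Let $\Delta=\min_{h\ne k}|\hat\ell_{h,d}-\hat\ell_{k,d}|$. With probability tending to one, and for all $d$ in the range, $\Delta\ge cr_d/d$ in case (a) and $\Delta\ge c$ in case (b). In both cases the largest difference between levels is $O(\Delta)$.

Given $\delta>0$, a large enough constant in the range of $d$ makes the right side of (1) at most $\delta\Delta$. For $\delta<1/2$ this proves separation. It also gives
$$
\hat\gamma_{ij}=(\hat\ell_{h,d}-\hat\ell_{k,d})^2+O(\delta\Delta^2)\qquad(i\in\mathcal C_h,\ j\in\mathcal C_k).
$$

Divide the rows of $\hat\Gamma_d$ by $\Delta^2\sqrt N$. Those indexed by $\mathcal C_h$ then lie within $O(\delta)$ of a point $v_h$, and $\|v_h-v_k\|\ge(N_h/N)^{1/2}$ for $h\ne k$. The true partition has $k$-means cost $O(\delta^2N)$. Since each cluster has at least $cN$ members, an optimal solution has a center within $O(\delta)$ of each $v_h$. It assigns every row to a nearest center, so for small $\delta$ it is the true partition. •

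### F Proof of Theorem 3.1

Here $\Sigma$ is a multiple of $\Sigma_1$, so we may let $\lambda_j$ denote the eigenvalues of $\Sigma_1$. Let $\Pi_0$ project on the line in $V$ orthogonal to $E_1\oplus E_2$. The Karhunen–Loève expansion gives
$$
K=SWS,\qquad W=\sum_{j\ge1}\lambda_jg_jg_j^T,\qquad S^2=a_0\Pi_0+a_1\Pi_1+a_2\Pi_2 .
$$
Here the $g_j$ are independent standard Gaussian vectors in $V$, $a_1=1$, $a_2=a$ and $1\le a_0\le a$.

**Lemma F.1.** *Let $k\to\infty$ with $k=o(N)$. Uniformly over unit vectors $u$ in the span of $u_1,\dots,u_k$, we have $\|\Pi_hu\|^2\to\pi_h\sigma_h^2$ in probability for $h=1,2$, where the positive constants $\sigma_h$ satisfy $\sigma_2^2/\sigma_1^2=a$. The same holds for the span of $u_{n-k+1},\dots,u_n$, with $\sigma_1^2/\sigma_2^2=a_*$.*

*Proof.* Let $w_1\ge\dots\ge w_n$ be the eigenvalues of $W$, so that $w_j\le\kappa_j\le aw_j$. Fix a small $\delta>0$, and let $p=\lceil\delta n\rceil$. For a sequence $j=j_N<n$, split the series for $W$ after $j$ terms. Applying (T2) to the first part, and (T3) with A.1 to the second, gives
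$$
1/w_j=O_P\big(1/(n\lambda_j)\big)\ \text{ if }j\le n-p,\qquad w_{j+1}=O_P(n\lambda_j). \tag{8}
$$

The span of the first $p$ eigenvectors of $W$ is uniformly distributed, and so is the span of the last $p$. Each has the law of the range of an $n\times p$ Gaussian matrix $G$. Apply (T2) to $G$ and to $\Pi_hG$. With probability tending to one, all unit vectors $x$ in either span satisfy
$$
\|\Pi_hx\|^2=\pi_h+O(\sqrt\delta),\qquad h=1,2. \tag{9}
$$
We distinguish three cases.

#### The first components

The vector $S^{-1}u$ has norm at least $a^{-1/2}$. Its squared distance to the span of the first $p$ eigenvectors of $W$ is at most
$$
w_{p+1}\,u^TK^{-1}u\le w_{p+1}/w_k=O_P(\lambda_p/\lambda_k)=o_P(1),
$$
by (8) and A.2. As $\delta$ is arbitrary, (9) shows that $\|\Pi_hu\|^2$ is asymptotically proportional to $\pi_ha_h$, and that $\|\Pi_0u\|\to0$.

#### The last components, $\alpha$ infinite

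The vector $Su$ has norm at least one. Its squared distance to the span of the last $p$ eigenvectors of $W$ is at most
$$
u^TKu/w_{n-p}\le aw_{n-k+1}/w_{n-p}=O_P(\lambda_{n-k}/\lambda_{n-p})=o_P(1).
$$
By (9), $\|\Pi_hu\|^2$ is asymptotically proportional to $\pi_h/a_h$, and $\|\Pi_0u\|\to0$.

#### The last components, $\alpha$ finite

Let $b=\int_0^\infty(1+t^\alpha)^{-1}dt$, and divide $W$ and $K$ by $b^\alpha n\lambda_n$. Then $W=n^{-1}\sum_j\nu_jg_jg_j^T$, where $\nu_{\lceil tn\rceil}\to(bt)^{-\alpha}$. By A.1 and A.2,
$$
\limsup_n\frac1n\sum_{j>n/\delta}\nu_j\le C\delta^{\alpha-1}. \tag{10}
$$
Consequently, for every $m>0$,
$$
\frac1n\sum_{j\le n^2}\frac1{\nu_j^{-1}+m}\to\int_0^\infty\frac{dt}{(bt)^\alpha+m}=m^{1/\alpha-1}. \tag{11}
$$
Put $z_*=\omega/f(\omega)^{\alpha-1}$ and $c_h=1-\omega/a_h$.

*Step 1: a lower bound for the quadratic form.* For a unit vector $x\in V$, write $x_h=\|\Pi_hx\|$ and $\gamma(x)=(\sqrt{\pi_1}x_1+\sqrt{\pi_2}x_2)^2$. We claim that, for fixed $m>0$ and uniformly in $x$,
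$$
x^TWx+\gamma(x)/m\ge m^{1/\alpha-1}-o_P(1). \tag{12}
$$
Apply (T4) to the matrix with rows $g_j^T$, $j\le n^2$, with $x$ on the unit sphere and
$$
\psi(x,y)=-\frac12\sum_j\frac{y_j^2}{\nu_j}+\frac{n\gamma(x)}{2m}.
$$
Let $y$ range over a deterministic ball that contains the vector $y_j^*=\xi_j/(\nu_j^{-1}+m)$ with probability tending to one.

On the left of (T4), the maximum over $y$ is at most $n/2$ times the left side of (12). On the right, take $y=y^*$ and use $2\|y\|\,|\zeta^Tx|\le m\|y\|^2+(\zeta^Tx)^2/m$. The maximum is then at least
$$
\frac12\sum_{j\le n^2}\frac{\xi_j^2}{\nu_j^{-1}+m}+\frac{n\gamma(x)-(\zeta^Tx)^2}{2m}.
$$
By (11) and Chebyshev's inequality, the sum is $n(m^{1/\alpha-1}+o_P(1))$. Also $|\zeta^Tx|\le\sum_{h=0}^2\|\Pi_h\zeta\|x_h$, so $(\zeta^Tx)^2\le n(\gamma(x)+o_P(1))$ uniformly in $x$. This proves (12).

Since $f(\omega)=\pi_1/c_1+\pi_2/c_2$ and $x_0^2+x_1^2+x_2^2=1$, expanding the squares gives
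$$
f(\omega)-\gamma(x)=f(\omega)\big(\omega\|S^{-1}x\|^2+c_0x_0^2\big)+\frac{(\sqrt{\pi_2}c_1x_1-\sqrt{\pi_1}c_2x_2)^2}{c_1c_2}.
$$
Take $m=f(\omega)^\alpha$ in (12), and note that $c_0\ge1-\omega$. Uniformly in $x$,
$$
x^TWx-z_*\|S^{-1}x\|^2\ge c\big[x_0^2+(\sqrt{\pi_2}c_1x_1-\sqrt{\pi_1}c_2x_2)^2\big]-o_P(1). \tag{13}
$$

*Step 2: the spectrum reaches down to $z_*$.* Let $\varrho_n=n^{-1}\sum_j\|Su_j\|^2\delta_{\kappa_j}$, a measure of mass at most $a$. For $z<0$,
$$
m_n(z):=\int\frac{d\varrho_n(t)}{t-z}=\frac1n\operatorname{tr}(W-zS^{-2})^{-1}.
$$
Keep only the terms $\delta n<j\le n/\delta$ in $W$. By (T5), the resulting normalized trace converges in probability to a number $m_\delta>0$ with
$$
m_\delta=\sum_{h=1}^2\pi_h\Big(-\frac z{a_h}+\int_\delta^{1/\delta}\frac{dt}{(bt)^\alpha+m_\delta}\Big)^{-1}. \tag{14}
$$

By interlacing, removing the first $\delta n$ terms changes $m_n(z)$ by at most $\delta a/|z|$. By the resolvent identity and (10), removing the tail changes it by at most $C\delta^{\alpha-1}/z^2$ in expectation, for large $n$. The $m_\delta$ decrease as $\delta\downarrow0$. So $m_n(z)$ converges in probability to $m(z)=\lim_{\delta\downarrow0}m_\delta$.

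Equation (14) implies $|z|m_\delta+m_\delta^{1/\alpha}\ge1$, so $m(z)>0$. Passing to the limit in (14) gives
$$
m(z)^{1/\alpha}=f(w(z)),\qquad\text{where }w(z)=z\,m(z)^{1-1/\alpha}. \tag{15}
$$
The functions $t\mapsto(t-z)^{-1}$, $z<0$, span a dense subspace of $C_0[0,\infty)$. Hence $\varrho_n$ converges vaguely, in probability, to a nonzero deterministic measure $\varrho$ with Stieltjes transform $m$.

Suppose that $\varrho([0,z_*+\eta))=0$ for some $\eta>0$. Then $m$ is positive and analytic on $(-\infty,z_*+\eta)$, and (15) extends to this interval in the form
$$
m^{1/\alpha}(1-w)(1-w/a)=\pi_1(1-w/a)+\pi_2(1-w).
$$
This identity excludes $w=1$. By continuity, $0<w(z)<1$ for $0<z<z_*+\eta$. For all such $z$ we get $z=w/f(w)^{\alpha-1}\le z_*$, a contradiction.

So, for each $\eta>0$, a positive fraction of the eigenvalues of $K$ lie below $z_*+\eta$ with probability tending to one. In particular, $\kappa_{n-k+1}\le z_*+o_P(1)$.

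*Step 3: conclusion.* For $u$ in the span of the last $k$ eigenvectors, take $x=Su/\|Su\|$. By Step 2, the left side of (13) is at most $o_P(1)$, uniformly in $u$. Hence $x_0\to0$, and $x_h$ is asymptotically proportional to $\sqrt{\pi_h}/c_h$ for $h=1,2$. So $\|\Pi_hu\|^2$ is asymptotically proportional to $\pi_h/(a_hc_h^2)$, and $\sigma_1^2/\sigma_2^2=ac_2^2/c_1^2=a_*$. •

#### End of the proof of Theorem 3.1

By Theorem 2.4(a), it remains to treat $r_d\le k=\lceil B\log N\rceil$, for a large constant $B$. The dimension $d=n$ does not separate, since all the $M_n(i)$ are equal.

Let $U$ be the matrix with columns $u_1,\dots,u_k$, or else $u_n,\dots,u_{n-k+1}$, multiplied by independent random signs. For $1\le l\le k$, put $X_l(i)=N\sum_{j\le l}U_{ij}^2$. By (2),
$$
dM_d(i)=X_d(i)\ \text{ in the first case},\qquad dM_d(i)=n-X_{n-d}(i)\ \text{ in the second}.
$$
So we must decide for which $l$ the values $X_l(i)$ of the two clusters occupy disjoint intervals.

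Fix $h$. By (3), the $\mathcal C_h$-block of $\Pi_hU$ has the law of
$$
Y(Y^TY)^{-1/2}(U^T\Pi_hU)^{1/2}.
$$
Here $Y$ is independent of $U$ and has rows $\xi_i-\bar\xi$, where the $\xi_i$, $i\in\mathcal C_h$, are i.i.d. $N(0,I_k)$. In operator norm and in probability, $Y^TY/N\to\pi_hI$ by (T2), and $U^T\Pi_hU\to\pi_h\sigma_h^2I$ by Lemma F.1. Also $\max_i\|\xi_i\|=O_P(\sqrt{\log N})$, $\|\bar\xi\|=o_P(1)$ and $\|U^T(e_i-\Pi_he_i)\|\le N_h^{-1/2}$. There is therefore a coupling with
$$
\max_{i\in\mathcal C_h}\big\|\sqrt N\,U^Te_i-\sigma_h\xi_i\big\|=o_P(\sqrt{\log N}). \tag{16}
$$

For $t>0$, let $y_-(t)<1<y_+(t)$ be the solutions of $t\Lambda(y)=1$, and put $\tau_\pm(t)=ty_\pm(t)$. These functions extend continuously to zero, with $\tau_-(0)=0$ and $\tau_+(0)=2$.

Let $l/\log N\to t>0$. By Cramér's theorem, the minimum and maximum of $N_h$ independent $\chi^2_l$ variables, divided by $\log N$, tend in probability to $\tau_-(t)$ and $\tau_+(t)$. For $l=1$ the limits are $0$ and $2$. The extremes of $\sum_{j\le l}\xi_{ij}^2$ are monotone in $l$ and the limits are continuous, so the convergence is uniform. By (16), uniformly in $1\le l\le k$ and with $t=l/\log N$,
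$$
\frac{\min_{i\in\mathcal C_h}X_l(i)}{\log N}=\sigma_h^2\tau_-(t)+o_P(1),\qquad
\frac{\max_{i\in\mathcal C_h}X_l(i)}{\log N}=\sigma_h^2\tau_+(t)+o_P(1).
$$

Let $\rho>1$ be the ratio of the larger $\sigma_h^2$ to the smaller. The two limiting intervals are disjoint if $y_+(t)<\rho y_-(t)$, and their interiors meet if $y_+(t)>\rho y_-(t)$ or $t=0$. The ratio $y_+/y_-$ is strictly decreasing in $t$. It equals $\rho$ when $\Lambda(y_-)=\Lambda(\rho y_-)$, that is, when $y_-=\log\rho/(\rho-1)$ and $t=1/\mathcal I(\rho)$. By continuity, the gap or overlap is bounded below on compact sets of $t$ that avoid this value. Lemma F.1 gives $\rho=a$ at the lower end and $\rho=a_*$ at the upper end, which proves (a) and (b). •
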